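\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}

\title{A short proof of ultimate stationarity in finite discounted risk-sensitive stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov Decision Processes (MDPs) with finitely many states and actions and a fixed discount factor, in which the entropic utility of the total discounted reward is maximised. By a theorem of Jaquette, recently reproved by B\"auerle, Pitera and Stettner, on each side of zero a single stationary policy is optimal for all sufficiently small values of the risk-sensitivity parameter. Moreover, for every value of this parameter some optimal Markov policy is stationary after finitely many steps. We give a short, self-contained proof of both statements. The stationary policy is read off from one maximisation over a finite set, and its optimality among all history-dependent policies follows from two applications of an elementary comparison principle.
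\end{abstract}

\noindent{\bf Key words.} Markov Decision Processes, risk-sensitive control, entropic utility, ultimate stationarity, comparison principle

\smallskip
\noindent{\bf AMS subject classifications.} 90C39, 90C40, 93E20

\section{Introduction}

In discounted risk-sensitive control, the total reward $Z$ of a Markov Decision Process (MDP) with discount factor $\beta\in(0,1)$ is evaluated by its entropic utility
\[
\tfrac1\gamma\ln\bE\big[e^{\gamma Z}\big],
\]
where $\gamma<0$ models risk aversion and $\gamma>0$ models risk seeking; see \cite{BauJas2024} for a survey. After $n$ steps, the controller faces the same problem with $\beta^n\gamma$ in place of $\gamma$. For this reason an optimal stationary policy may fail to exist, even when there are only finitely many states and actions, see \cite{Jaq1976}.

For finite MDPs, however, stationarity returns when $\gamma$ is close to zero. Since $\beta^n\gamma\to0$, it follows that for every $\gamma$ some optimal policy is \emph{ultimately stationary}. These results go back to Jaquette \cite{Jaq1973,Jaq1976}; see also \cite[Section~5]{PitSte2025}. B\"auerle, Pitera and Stettner reported gaps in the original argument \cite[Remark~4.2]{BPS2026} and gave a new proof \cite[Theorems~4.1 and~4.5]{BPS2026}. Their proof has five steps. It constructs a best stationary policy and then extends its optimality, in turn, to one-step deviations, to Markov policies and, through the existence theory for the Bellman equation, to all policies. We do not know of a simpler proof in the literature.

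In this paper we prove the same two theorems, for every finite MDP, every fixed $\beta\in(0,1)$ and both signs of $\gamma$, by a shorter route; see Theorem~\ref{th:small} and Theorem~\ref{th:ultimate}. There are two simplifications. First, we do not look for a best stationary policy. In each state we take the best policy of the form ``one free action, then a stationary policy'' and keep only its first action. One-step deviations are thereby accounted for from the start, and the argument that excludes them disappears. Second, we do not solve the Bellman equation. We use only its easy half, together with a comparison principle that takes the place of all iterations and limits of policies.

The individual ingredients are known. Ordering finitely many policies near a limiting parameter value is the device of Blackwell \cite{Bla1962}, applied to Laplace transforms in \cite{Jaq1973,BPS2026}. The comparison principle belongs to the theory of monotone contractions of Blackwell \cite{Bla1965} and Denardo \cite{Den1967}. Acting greedily with respect to several policies at once is the \emph{generalised policy improvement} of Barreto et al.\ \cite[Theorem~1]{Bar2017}, which was extended to entropic utility in \cite{Gim2021}. A similar state-by-state gluing, without the free action, is Step~2 of the proof of \cite[Theorem~4.1]{BPS2026}. Our contribution is the observation that one such improvement, applied to all stationary policies and on a whole interval of parameters, already proves the theorem. None of the cited results is used in our proofs.

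Section~\ref{S:prelim} fixes the notation and compares finitely many policies near $\gamma=0$. Section~\ref{S:Bellman} contains the comparison principle. In Section~\ref{S:small} we prove the two theorems and relate the argument to the earlier one.

\section{Preliminaries}\label{S:prelim}

We work in the setting of \cite{BPS2026}. The state space $E$ and the action space $U$ are finite, $p_a(x,y)$ is the probability of moving from $x$ to $y$ under action $a$, and $c\colon E\times U\to\bR$ is the reward function. A policy $\pi=(a_n)_{n\geq0}$ selects the action $a_n=a_n(X_0,\ldots,X_n)$ as a function of the states observed so far. We write $\Pi$ for the set of all policies and $\bE^\pi_x$ for the expectation under $\pi$ when $X_0=x$. A policy is Markov if $a_n=u_n(X_n)$ for some decision rules $u_n\colon E\to U$, in which case we write $\pi=(u_0,u_1,\ldots)$. The finite set of decision rules is denoted by $\Pi'$. We identify $u\in\Pi'$ with the stationary policy $(u,u,\ldots)$, and $a\in U$ with the constant decision rule.

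The discount factor $\beta\in(0,1)$ is fixed throughout. With $Z:=\sum_{i=0}^\infty\beta^ic(X_i,a_i)$, the value of a policy and the optimal value are given by
\[
J^\pi(x,\gamma):=
\begin{cases}
\frac1\gamma\ln\bE^\pi_x\big[e^{\gamma Z}\big], & \text{if }\gamma\neq0,\\[2pt]
\bE^\pi_x[Z], & \text{if }\gamma=0,
\end{cases}
\qquad\quad
w(x,\gamma):=\sup_{\pi\in\Pi}J^\pi(x,\gamma).
\]
Note that $|Z|$, $|J^\pi|$ and $|w|$ are bounded by $\max|c|/(1-\beta)$. We denote by $\Pi^*(\beta,\gamma)$ the set of Markov policies $\pi$ such that $J^\pi(x,\gamma)=w(x,\gamma)$ for all $x\in E$.

\begin{proposition}[Best policy in a finite family]\label{pr:finite}
Fix $x\in E$. In every finite non-empty family of policies there is a single policy that maximises $J^\pi(x,\gamma)$ over the family for all $\gamma\in[-\varepsilon,0]$ (resp.\ all $\gamma\in[0,\varepsilon]$), for some $\varepsilon>0$.
\end{proposition}

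\begin{proof}
It suffices to compare two policies $\pi$ and $\sigma$. As $Z$ is bounded, for all $\gamma\in\bR$ we have
\begin{equation}\label{eq:series}
\bE^\pi_x\big[e^{\gamma Z}\big]-\bE^\sigma_x\big[e^{\gamma Z}\big]
=\sum_{k=1}^\infty\frac{\gamma^k}{k!}\Big(\bE^\pi_x[Z^k]-\bE^\sigma_x[Z^k]\Big).
\end{equation}
This series either vanishes identically or, for small $\gamma\neq0$, has the sign of its first non-zero term. Hence $J^\pi(x,\gamma)-J^\sigma(x,\gamma)$ has constant sign (possibly zero) on each of $[-\varepsilon,0)$ and $(0,\varepsilon]$, for some $\varepsilon>0$. The resulting weak inequalities extend to $\gamma=0$ by continuity, since $\ln\bE[e^{\gamma Z}]=\gamma\bE[Z]+O(\gamma^2)$.
\end{proof}

\section{Discounted Bellman operators and a comparison principle}\label{S:Bellman}

For a bounded function $f\colon E\times\bR\to\bR$ and $a\in U$, let
\[
T_af(x,\gamma):=c(x,a)+
\begin{cases}
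\frac1\gamma\ln\sum_{y\in E}p_a(x,y)\,e^{\gamma\beta f(y,\beta\gamma)}, & \text{if }\gamma\neq0,\\[2pt]
\beta\sum_{y\in E}p_a(x,y)f(y,0), & \text{if }\gamma=0.
\end{cases}
\]
We also set $T_uf(x,\gamma):=T_{u(x)}f(x,\gamma)$ for $u\in\Pi'$, and $Tf:=\max_{a\in U}T_af$. If $S$ is any of these operators and $\gamma,r\in\bR$, then
\begin{equation}\label{eq:monotone}
f(\cdot,\beta\gamma)\leq g(\cdot,\beta\gamma)+r
\quad\Longrightarrow\quad
Sf(\cdot,\gamma)\leq Sg(\cdot,\gamma)+\beta r.
\end{equation}
This is immediate from the definition; for $\gamma<0$ the inequality is reversed twice, by the exponential and by the factor $1/\gamma$. In particular, $S$ is monotone.

Suppose that $\pi\in\Pi$, started at $x$, first takes action $a$. Let $\pi'\in\Pi$ be its continuation, given by $a'_n(y_0,\ldots,y_n):=a_{n+1}(x,y_0,\ldots,y_n)$. Conditioning on $X_1$, we get
\[
\bE^\pi_x\big[e^{\gamma Z}\big]=e^{\gamma c(x,a)}\sum_{y\in E}p_a(x,y)\,\bE^{\pi'}_y\big[e^{\beta\gamma Z}\big],
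\qquad
\bE^\pi_x[Z]=c(x,a)+\beta\sum_{y\in E}p_a(x,y)\,\bE^{\pi'}_y[Z].
\]
Thus $J^\pi(x,\gamma)=T_aJ^{\pi'}(x,\gamma)\leq Tw(x,\gamma)$ for all $\gamma\in\bR$. Consequently, for any decision rules $u,u_0,u_1,\ldots$, on $E\times\bR$ we have
\begin{equation}\label{eq:first.step}
J^{(u_0,u_1,\ldots)}=T_{u_0}J^{(u_1,u_2,\ldots)},\qquad J^u=T_uJ^u,\qquad w\leq Tw.
\end{equation}

\begin{proposition}[Comparison principle]\label{pr:comparison}
Let $I$ be an interval containing zero, and let $S=T$ or $S=T_u$ for some $u\in\Pi'$. If bounded functions $f$ and $g$ satisfy $f\leq Sf$ and $Sg\leq g$ on $E\times I$, then $f\leq g$ on $E\times I$.
\end{proposition}

\begin{proof}
Let $r:=\sup_{E\times I}(f-g)$. Since $\beta I\subset I$, from \eqref{eq:monotone} we get $f\leq Sf\leq Sg+\beta r\leq g+\beta r$ on $E\times I$. Hence $r\leq\beta r$, and so $r\leq0$.
\end{proof}

\section{Small risk aversion and ultimate stationarity}\label{S:small}

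We begin with parameters close to zero. The following statement is \cite[Theorem~4.1]{BPS2026}; the policies obtained on the two sides of zero may differ.

\begin{theorem}[Stationary optimal policy near $\gamma=0$]\label{th:small}
For every finite MDP and every $\beta\in(0,1)$ there are $\gamma_\beta<0$ (resp.\ $\gamma_\beta>0$) and $u^*\in\Pi'$ such that $u^*\in\Pi^*(\beta,\gamma)$ for all $\gamma\in[\gamma_\beta,0]$ (resp.\ $\gamma\in[0,\gamma_\beta]$).
\end{theorem}

\begin{proof}
By \eqref{eq:first.step}, the policy $(a,u,u,\ldots)$ has value $T_aJ^u$. Let
\[
h:=\max_{a\in U,\;u\in\Pi'}T_aJ^u
\]
be the pointwise maximum of these finitely many values, so that
\begin{equation}\label{eq:envelope}
J^u=T_uJ^u\leq TJ^u\leq h,\qquad u\in\Pi'.
\end{equation}
Apply Proposition~\ref{pr:finite} to this family at each of the finitely many states. We obtain an interval $I=[\gamma_\beta,0]$ (resp.\ $I=[0,\gamma_\beta]$) with $\gamma_\beta\neq 0$ and, for every $x\in E$, an action $u^*(x)\in U$ and a rule $u^x\in\Pi'$ such that
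\[
h(x,\gamma)=T_{u^*(x)}J^{u^x}(x,\gamma),\qquad\gamma\in I.
\]
This defines $u^*\in\Pi'$. Since $J^{u^x}\leq h$, monotonicity gives $h\leq T_{u^*}h$ on $E\times I$. As $T_{u^*}J^{u^*}=J^{u^*}$, Proposition~\ref{pr:comparison} yields $h\leq J^{u^*}$ on $E\times I$. Together with \eqref{eq:envelope}, this shows that
\[
TJ^{u^*}\leq h\leq J^{u^*}\qquad\text{on }E\times I.
\]
As $w\leq Tw$, Proposition~\ref{pr:comparison} now yields $w\leq J^{u^*}$ on $E\times I$, which is the claim.
\end{proof}

A Markov policy is called \emph{ultimately stationary} if its decision rules coincide from some step onwards. As in \cite{Jaq1976} and \cite[Theorem~4.5]{BPS2026}, the case of a general $\gamma$ reduces to Theorem~\ref{th:small}.

\begin{theorem}[Ultimately stationary optimal policy]\label{th:ultimate}
For every finite MDP, every $\beta\in(0,1)$ and every $\gamma\in\bR$, the set $\Pi^*(\beta,\gamma)$ contains an ultimately stationary policy.
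\end{theorem}

\begin{proof}
Let $t\in\bR$ and $\pi\in\Pi^*(\beta,\beta t)$. Choose $v\in\Pi'$ with $T_vw(\cdot,t)=Tw(\cdot,t)$, and let $(v,\pi)$ be the Markov policy that uses $v$ once and then follows $\pi$. Since $J^\pi(\cdot,\beta t)=w(\cdot,\beta t)$, from \eqref{eq:first.step} we get
\[
J^{(v,\pi)}(\cdot,t)=T_vJ^\pi(\cdot,t)=T_vw(\cdot,t)=Tw(\cdot,t)\geq w(\cdot,t),
\]
so $(v,\pi)\in\Pi^*(\beta,t)$. By Theorem~\ref{th:small}, for large $N$ there is a stationary policy $u^*\in\Pi^*(\beta,\beta^N\gamma)$. Applying the above step for $t=\beta^{N-1}\gamma,\ldots,\beta\gamma,\gamma$, we obtain a policy $(u_0,\ldots,u_{N-1},u^*,u^*,\ldots)\in\Pi^*(\beta,\gamma)$.
\end{proof}

Both theorems are now proved. We close with three comments.

\begin{remark}[Relation to the earlier proof]
In the proof of \cite[Theorem~4.1]{BPS2026}, Steps~1 and~2 use analyticity and an infinite iteration to find a policy that is best among stationary policies on an interval $[\gamma_0,0]$. Step~3 uses analyticity again, passes to a second interval $[\gamma_1,0]$, and excludes profitable one-step deviations by contradiction, with the help of an induction and a limit. Step~4 reaches Markov policies by another induction and limit. Step~5 reaches all policies through \cite[Theorem~3.1]{BPS2026}, which rests on value iteration and a verification argument.

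In our proof the free first action is part of the definition of $h$. The single inequality $h\leq J^{u^*}$ therefore contains the conclusions of both Step~2 and Step~3, and the second use of Proposition~\ref{pr:comparison} replaces Steps~4 and~5 together with the existence theorem. Only one interval is chosen, so the distinction between $\gamma_0$ and $\gamma_1$, which according to \cite[Remark~4.2]{BPS2026} is missing from \cite{Jaq1973}, does not arise.
\end{remark}

\begin{remark}[Randomised policies]
Both theorems remain true if the supremum defining $w$ includes randomised history-dependent policies. For such a policy, conditioning also on the first action gives $J^\pi(x,\gamma)\leq\max_{a\in U}T_aJ^{\pi'_a}(x,\gamma)$, where $\pi'_a$ is the continuation after $(x,a)$. Hence $w\leq Tw$ still holds, and the proofs are unchanged.
\end{remark}

\begin{remark}[Moment optimality]
The result of \cite{Jaq1973} is phrased in terms of moments, and this form follows at once. Let $u^*$ be the policy from Theorem~\ref{th:small} for $\gamma_\beta<0$, and let $\sigma\in\Pi$ and $x\in E$. For $\pi=u^*$, the series \eqref{eq:series} is non-positive on $[\gamma_\beta,0]$. Thus, either all moments of $Z$ agree under the two policies, or $(-1)^{k+1}\bE^{u^*}_x[Z^k]>(-1)^{k+1}\bE^\sigma_x[Z^k]$ for the first $k$ at which they differ. In other words, $u^*$ is moment optimal among all policies.
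\end{remark}

\end{document}
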